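# Vector Equilibrium Problems. A Short Proof of Fu's Existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu proved that a vector equilibrium problem for the sum of two nonempty-valued mappings, one of them monotone, is solvable under cone convexity, semicontinuity, diagonal and coercivity conditions. We give a short proof under the same hypotheses, using one linear functional, one elementary lemma and Browder's fixed point theorem. The proof also solves every scalarization of the problem by a nonzero element of the dual cone.

**Key words:** Browder fixed point theorem, Monotonicity, Scalarization, Set-valued mapping, Vector equilibrium problem

## 1. Introduction

Given a set $D$ and a function $\varphi:D\times D\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for a point $x\in D$ with $\varphi(x,y)\ge 0$ for every $y\in D$. In the set-valued vector version, $\varphi$ is replaced by a sum of mappings $G,H:D\times D\to 2^Y$, where $Y$ is ordered by a cone $C$. We consider two such problems, labelled as in Fu [5]:

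(VEP 1) Find $x\in D$ such that $G(x,y)+H(x,y)$ misses $-\operatorname{int}C$ for all $y\in D$.

(VEP 3) Find $x\in D$ such that $G(x,y)+H(x,y)$ misses $-C\setminus\{0\}$ for all $y\in D$.

Blum and Oettli [2] proved existence for the sum of a monotone real function and one that is upper semicontinuous in $x$, under convexity, continuity and coercivity conditions. Tan and Tinh [11] extended this to vector functions, and Fu [5, Theorem 1] to set-valued mappings. Their common method is to solve an auxiliary problem of Minty type by verifying a KKM property, to show that its solutions solve the original problem on a compact set, and then to pass to all of $D$. Later work on sums includes [7, 8, 9]; the last of these also relies on Fan's lemma and a Minty-type theorem.

This note proves Fu's theorem in full, by means of two reductions. First, one linear functional turns every comparison into an inequality between real numbers and treats (VEP 1) and (VEP 3) together. Second, we consider only those $y$ that violate the equilibrium inequality on a whole neighbourhood of $x$. Browder's theorem applies to these points at once, with no use of monotonicity or continuity. What remains is a single lemma: any violation can be moved along a segment until it persists on a neighbourhood.

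Both devices have precedents. For reductions of vector equilibria to scalar ones, see Oettli [10] and Gong [6]. Fu himself uses linear functionals, but only when discussing convexity of the solution set. Replacing the fibres of a mapping by open subsets is now known as the local intersection property (see [1]). It goes back to Tarafdar [12], whose treatment of monotone variational inequalities is the closest precedent for our approach that we know. The segment estimate in Lemma 1 is Minty's device as used in [2, 5], and the use of the core also comes from those papers. Our contribution is to combine these ideas into a direct proof of the set-valued theorem. We know of no shorter proof, although we have not had access to the full texts of [7, 8].

## 2. Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real locally convex Hausdorff spaces, $D\subset X$ is nonempty, closed and convex, and $C\subset Y$ is a pointed closed convex cone with nonempty interior. The symbol $2^Y$ denotes the family of nonempty subsets of $Y$. Nonemptiness of values is implicit in [5], where it is used to derive formula (5). We put
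$$C^*=\{f\in Y^*: f\ge 0\text{ on }C\}.$$
The cone $C$ satisfies *condition* (Δ) if $C\setminus\{0\}\subset\operatorname{int}\widetilde C$ for some pointed closed convex cone $\widetilde C$.

**DEFINITION 1** ([5]). A mapping $T$ from a topological space into $2^Y$ is *$C$-l.s.c.* at $x$ if, for every $w\in T(x)$ and every neighbourhood $V$ of $w$, the set $T(x')$ meets $V+C$ for all $x'$ near $x$. Replacing $C$ by $-C$ defines *$(-C)$-l.s.c.*

**DEFINITION 2** ([5]). A mapping $T:D\to2^Y$ is *$C$-convex* if
$$(1-t)T(a)+tT(b)\subset T((1-t)a+tb)+C\qquad(a,b\in D,\ 0\le t\le1).$$
A mapping $G:D\times D\to 2^Y$ is *monotone* if $G(x,y)+G(y,x)\subset -C$ for all $x,y\in D$.

**DEFINITION 3** ([2]). Write $(a,y]=\{(1-t)a+ty:0<t\le1\}$. For convex $K\subset D$, the set $\operatorname{core}_DK$ consists of those $a\in K$ for which $(a,y]$ meets $K$ whenever $y\in D\setminus K$.

Apart from the separation of a point from an open convex set, we quote only the following result.

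**BROWDER THEOREM** ([3]). *Let $L$ be a nonempty compact convex subset of a Hausdorff topological vector space. For each $x\in L$, let $R(x)\subset L$ be a convex set, possibly empty, with $x\notin R(x)$. If every fibre $\{x\in L:z\in R(x)\}$ is open in $L$, then $R(\bar x)=\emptyset$ for some $\bar x\in L$.*

This is Fan's lemma [4] applied to the complements of the fibres, so it is no stronger than the tool quoted in [5].

## 3. Existence of solutions of VEP

**THEOREM 1.** *Let $G,H:D\times D\to2^Y$ satisfy the following conditions, the first five for all $x,y\in D$:*

(i) *$0\in G(x,x)\subset C$ and $0\in H(x,x)\subset C$;*

(ii) *$G$ is monotone;*

(iii) *the mapping $t\mapsto G((1-t)x+ty,\,y)$ on $[0,1]$ is $(-C)$-l.s.c. at $t=0$;*

(iv) *$G(x,\cdot)$ and $H(x,\cdot)$ are $C$-convex;*

(v) *$G(x,\cdot)$ is $C$-l.s.c. on $D$, and $H(\cdot,y)$ is $(-C)$-l.s.c. on $D$;*

(vi) *there is a nonempty compact convex $K\subset D$ such that, for each $x\in K\setminus\operatorname{core}_DK$, the set $G(x,a)+H(x,a)$ meets $-C$ for some $a\in\operatorname{core}_DK$.*

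*Then for every $f\in C^*\setminus\{0\}$ there is $\bar x\in K$ with*
$$f\big(G(\bar x,y)+H(\bar x,y)\big)\subset[0,\infty)\qquad\text{for all }y\in D.\tag{1}$$
*In particular, $K$ contains a solution of* (VEP 1) *and, if $C$ satisfies* (Δ), *a common solution of* (VEP 1) *and* (VEP 3).

The last sentence is Theorem 1 of [5].

For the proof, assume (i)–(v), fix $f\in C^*\setminus\{0\}$, and consider the nonempty sets of real numbers
$$g(x,y)=f(G(x,y)),\qquad h(x,y)=f(H(x,y)).$$
Since $f$ is linear, continuous and nonnegative on $C$, we have three rules.

**(A)** By (i), both $g(x,x)$ and $h(x,x)$ have least element $0$. By (ii), $s+q\le0$ whenever $s\in g(x,y)$ and $q\in g(y,x)$.

**(B)** Let $T$ be $g(x,\cdot)$, $h(x,\cdot)$ or their sum. By (iv), if $\alpha\in T(a)$, $\beta\in T(b)$ and $t\in[0,1]$, then $T((1-t)a+tb)$ contains a number $\le(1-t)\alpha+t\beta$.

**(C)** If $T$ is $C$-l.s.c. at $x$ and $f(T(x))$ contains a number $>m$, then so does $f(T(x'))$ for all $x'$ near $x$. To see this, take $V=\{f>m\}$ in Definition 1. The same holds with $-C$ and $<m$.

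For $x\in D$ define
$$P(x)=\{y\in D:\ g(x,y)+h(x,y)\text{ contains a negative number}\},$$
$$Q(x)=\{z\in D:\ z\in P(x')\text{ for all }x'\text{ in some neighbourhood of }x\text{ in }D\}.$$
Thus (1) says that $P(\bar x)=\emptyset$.

The set $P(x)$ is convex by (B) and omits $x$ by (A). Hence $Q(x)$ is convex (intersect two neighbourhoods) and omits $x$. The fibres of $Q$ are open in $D$ by definition. Browder's theorem, with $R(x)=Q(x)\cap L$, therefore gives:
$$\text{every nonempty compact convex }L\subset D\text{ contains a point }\bar x\text{ with }Q(\bar x)\cap L=\emptyset.\tag{2}$$

**LEMMA 1.** *Under* (i)–(v), *if $y\in P(x)$, then $(x,y]$ meets $Q(x)$.*

*Proof.* Choose $u\in g(x,y)$, $v\in h(x,y)$ and $m\in\mathbb R$ with $u<m<-v$. By (iii) and (C), we can fix $t\in(0,1)$ so small that, for $z=(1-t)x+ty$, some $p\in g(z,y)$ satisfies $p<m<-(1-t)v$.

Take any $q\in g(z,x)$. Rule (B) for $g(z,\cdot)$, together with $\min g(z,z)=0$, gives $(1-t)q+tp\ge0$. Rule (B) for $h(x,\cdot)$, together with $0\in h(x,x)$, gives $r\in h(x,z)$ with $r\le tv$. Hence
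$$(1-t)r\le t(1-t)v<-tp\le(1-t)q,$$
and so
$$r<q,\qquad r\in h(x,z),\quad q\in g(z,x).\tag{3}$$

By (3), (v) and (C), for all $x'$ near $x$ there are $r'\in h(x',z)$ and $q'\in g(z,x')$ with $r'<(r+q)/2<q'$. For any $s\in g(x',z)$, rule (A) gives $s+r'<s+q'\le0$, so that $z\in P(x')$. Thus $z\in Q(x)$. □

*Proof of Theorem 1.* By (2), there is $\bar x\in K$ with $Q(\bar x)\cap K=\emptyset$. Since $K$ is convex, Lemma 1 gives $P(\bar x)\cap K=\emptyset$.

Choose $a\in\operatorname{core}_DK$ such that $g(\bar x,a)+h(\bar x,a)$ contains a number $\le0$: take $a=\bar x$ if $\bar x$ lies in the core, and use (vi) otherwise. Suppose that $y\in P(\bar x)$. Then $y\notin K$, so $(a,y]$ meets $K$. But $(a,y]\subset P(\bar x)$ by (B), a contradiction. Hence $P(\bar x)=\emptyset$, which proves (1).

Finally, let $W=\operatorname{int}\widetilde C$ if (Δ) holds, and $W=\operatorname{int}C$ otherwise. The set $W$ is nonempty, open and convex, and $0\notin W$ by pointedness. By separation, some $f\in Y^*$ is positive on $W$, and $f\in C^*\setminus\{0\}$ because $C\subset\overline W$. For this $f$, (1) shows that every set $G(\bar x,y)+H(\bar x,y)$ misses $-W$. The set $W$ contains $\operatorname{int}C$, and under (Δ) it contains $C\setminus\{0\}$. Both assertions follow. □

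**REMARK 1.** The proof in [5] rests on five lemmas. The segment estimate of its Lemma 4 and the core argument of its Lemma 6 remain above, each in a few lines about real numbers. The following steps are no longer needed:

- the closedness and limit lemmas for set-valued mappings (Lemmas 2 and 3);
- the semicontinuity of the sums and differences to which those lemmas are applied;
- the auxiliary problem and its $n$-point KKM verification (Lemma 5);
- the second application of the theorem, with the cone $\widetilde C$.

**REMARK 2.** The appeal to a fixed point theorem is natural, because Theorem 1 contains Brouwer's theorem. Let $S$ be a continuous self-map of a nonempty compact convex set $D\subset\mathbb R^n$. Take $K=D$, $Y=\mathbb R$, $C=[0,\infty)$, $G\equiv\{0\}$ and $H(x,y)=\{\langle x-S(x),y-x\rangle\}$. Testing a solution $\bar x$ with $y=S(\bar x)$ gives $S(\bar x)=\bar x$.

The same argument yields Fu's second existence result [5, Theorem 2].

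**THEOREM 2.** *Let $G,H:D\times D\to 2^Y$ satisfy* (i)–(v) *and*

(vi)′ *there is a nonempty compact convex $B\subset D$ such that, for each $x\in D\setminus B$, the set $G(a,x)-H(x,a)$ meets $\operatorname{int}C$ for some $a\in B$.*

*Then all conclusions of Theorem 1 hold with $B$ in place of $K$.*

*Proof.* Fix $f\in C^*\setminus\{0\}$ and suppose that $P(x)\neq\emptyset$ for all $x\in B$. By Lemma 1, the open fibres of $Q$ cover $B$. So there is a finite set $Z\subset D$ that meets $Q(x)$ for every $x\in B$.

Now let $x\in D\setminus B$. A nonzero element of $C^*$ is positive on $\operatorname{int}C$, so (vi)′ gives (3) with $z=a\in B$. The last paragraph of the proof of Lemma 1 then shows that $a\in Q(x)$.

Thus the compact convex set $L=\operatorname{co}(B\cup Z)$ meets $Q(x)$ for every $x\in D$, contrary to (2). Hence (1) holds for some $\bar x\in B$. Choosing $f$ as in the proof of Theorem 1 gives the remaining assertions. □

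## 4. Convexity of solution sets of VEP

Theorems 3 and 4 of [5] assert that the solution sets of (VEP 1) and, under (Δ), of (VEP 3) are convex under two further assumptions. The first is that some $f\in Y^*$ is positive on $C\setminus\{0\}$. The second is that each mapping $T=G(\cdot,y)+H(\cdot,y)$ is *natural quasi-$C$-concave*: if $x$ lies on the segment joining $x_1$ and $x_2$, then every element of $T(x)$ lies in $\mu T(x_1)+(1-\mu)T(x_2)+C$ for some $\mu\in[0,1]$. We have confined ourselves to the existence theorems because these convexity assertions fail as stated.

**EXAMPLE.** Let $X=Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $D=K=B$ be the triangle with vertices $(0,3)$, $(1,1)$ and $(3,0)$. Put $G\equiv\{0\}$ and $H(x,y)=\{y-x\}$.

Conditions (i)–(v) are clear, and (vi) and (vi)′ are vacuous. The mapping $H(\cdot,y)$ is affine, hence natural quasi-$C$-concave. The functional $w_1+w_2$ is positive on $C\setminus\{0\}$, and (Δ) holds with
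$$\widetilde C=\{w:2w_1+w_2\ge0,\ w_1+2w_2\ge0\}.$$

Each of $(0,3)$ and $(3,0)$ is the unique minimizer of a coordinate on $D$, so both points solve (VEP 1) and (VEP 3). Their midpoint solves neither problem, since $(1,1)-(\tfrac32,\tfrac32)\in-\operatorname{int}C$.

The argument in [5] infers $f(w)\ge0$ from $w\notin-\operatorname{int}C$, and this implication is false in general. The existence theorems are unaffected.

## References

1. Balaj, M. and Muresan, S. (2005), Generalizations of the Fan–Browder fixed point theorem and minimax inequalities. *Archivum Mathematicum (Brno)* 41, 399–407.
2. Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems. *The Mathematics Student* 63, 123–145.
3. Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen* 177, 283–301.
4. Fan, K. (1961), A generalization of Tychonoff's fixed point theorem. *Mathematische Annalen* 142, 305–310.
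5. Fu, J.-Y. (2005), Vector equilibrium problems. Existence theorems and convexity of solution set. *Journal of Global Optimization* 31, 109–119.
6. Gong, X.H. (2001), Efficiency and Henig efficiency for vector equilibrium problems. *Journal of Optimization Theory and Applications* 108, 139–154.
7. Kassay, G. and Miholca, M. (2015), Existence results for vector equilibrium problems given by a sum of two functions. *Journal of Global Optimization* 63, 195–211.
8. Kassay, G., Miholca, M. and Vinh, N.T. (2016), Vector quasi-equilibrium problems for the sum of two multivalued mappings. *Journal of Optimization Theory and Applications* 169, 424–442.
9. László, S. (2018), A primal-dual approach of weak vector equilibrium problems. *Open Mathematics* 16, doi:10.1515/math-2018-0028; arXiv:1704.06946.
10. Oettli, W. (1997), A remark on vector-valued equilibria and generalized monotonicity. *Acta Mathematica Vietnamica* 22, 213–221.
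11. Tan, N.X. and Tinh, P.N. (1998), On the existence of equilibrium points of vector functions. *Numerical Functional Analysis and Optimization* 19, 141–156.
12. Tarafdar, E. (1977), On nonlinear variational inequalities. *Proceedings of the American Mathematical Society* 67, 95–98.
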